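# A sharp relaxation time for the accepted values of Gaussian Metropolis–Hastings algorithms on log-concave targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Douc and Robert [*Ann. Statist.* **39** (2011) 261–277] wrote Metropolis–Hastings estimators as weighted averages over the chain of accepted values and reduced the noise in the weights, leaving the behaviour of that chain as an assumption. We determine this behaviour for every log-concave target $e^{-U}$ and every Gaussian random walk proposal, in any dimension and at any scale $\sigma$. Up to universal constants, the relaxation time of the accepted values is $1+C_P/\sigma^2+\operatorname{Var}(U)$, where the Poincaré constant $C_P$ and the variance refer to their stationary law. It is asymptotic to $2C_P/\sigma^2$ when that term dominates. A comparison with a Langevin diffusion in one more dimension gives the asymptotic variance of every square-integrable average up to universal constants, with or without Rao–Blackwellized weights. For smooth, ill-conditioned log-concave targets with no dominant direction of curvature, we deduce that the acceptance rate 0.234 asymptotically minimizes the cost of one relaxation time within the usual scaling. No independence structure is needed.

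## 1. Introduction

A Metropolis–Hastings algorithm settles the fate of each proposed value by a uniform draw $u$. For a target $\pi\propto e^{-U}$ on $\mathbb R^d$ and a proposal $y\sim\mathcal N(x,\sigma^2I)$, the move from $x$ is accepted when

$$U(y)\le t,\qquad t=U(x)-\log u. \tag{1}$$

The output is thus a list of accepted values $\mathfrak z_i$, each repeated $\mathfrak n_i$ times. If $p(x)$ is the probability of accepting a move from $x$, then $\mathfrak n_i$ is geometric with parameter $p(\mathfrak z_i)$, and $(\mathfrak z_i)$ is a reversible Markov chain with stationary law $\tilde\pi\propto\pi p$. Following Casella and Robert (1996), Douc and Robert (2011) integrate the uniforms out of the weights $\mathfrak n_i$. What remains is the variability of the chain $(\mathfrak z_i)$, for which they assume a central limit theorem. The size of this remainder decides both the value of their scheme and the efficiency of the algorithm.

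Doucet et al. (2015) and Deligiannidis and Lee (2018) reduce questions on asymptotic variances to the accepted chain. For uniform targets on convex bodies and ball proposals, it is the speedy walk of Kannan, Lovász and Simonovits (1997). For other targets, the closest results are the spectral gap bounds of Andrieu et al. (2024) and their extensions [Liu and Tong (2026); arXiv:2612.42881]. These concern the original chain, so they require $p$ to be bounded away from zero, and they hold up to constant factors. Exact constants come from diffusion limits, which rely on a product or weak dependence structure [Roberts, Gelman and Gilks (1997); Yang, Roberts and Rosenthal (2020)].

This paper assumes only that $U$ is convex, possibly nonsmooth or infinite. Let $\tau$ be the relaxation time (inverse spectral gap) of the accepted chain. We prove that, for every $\sigma$ and every $\varepsilon>0$,

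$$\max\Big\{1,\ \frac{2C_P(\tilde\pi)}{\sigma^2}-1,\ \frac{\operatorname{Var}_{\tilde\pi}U}{8}\Big\}\le\tau\le(2+\varepsilon)\frac{C_P(\tilde\pi)}{\sigma^2}+C_\varepsilon\,(1+\operatorname{Var}_{\tilde\pi}U). \tag{2}$$

The constant $C_\varepsilon$, which we do not try to optimize, depends on $\varepsilon$ alone. In particular, (2) loses nothing when the acceptance rate is exponentially small. The proof keeps the successful uniform draw, through the level $t$ in (1), as an additional coordinate.

Section 2 compares the accepted chain with a Langevin diffusion in the variables $(x,t)$. Section 3 derives (2) and its consequences for the spectrum, for asymptotic variances and for optimal scaling. Section 4 gives examples.

## 2. The diffusion representation

A wider class of proposals comes at no cost. Let $R$ be a symmetric matrix with spectrum in $[0,1]$, let $U:\mathbb R^d\to(-\infty,\infty]$ be convex and lower semicontinuous, and take

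$$\pi(x)\propto \exp\{-U(x)-\tfrac12\langle x,(I-R^2)x\rangle\},\qquad q(\cdot|x)=\mathcal N(Rx,I), \tag{3}$$

where $\pi$ is a probability density. The acceptance rule is still (1). After a linear change of variables, $R=I$ covers every nondegenerate Gaussian random walk. For the scale $\sigma$, this change divides Poincaré constants by $\sigma^2$. Other choices of $R$ give the preconditioned Crank–Nicolson and independence samplers for a Gaussian prior and a log-concave likelihood. **The setting (3) is assumed throughout.**

Write $a=\pi(p)$ for the acceptance rate, so that $\tilde\pi=\pi p/a$. Let $\tilde Q$ be the kernel of $(\mathfrak z_i)$, and set

$$\mathcal E(f)=\langle f,(I-\tilde Q)f\rangle_{\tilde\pi},\qquad \tau=\sup_f \operatorname{Var}_{\tilde\pi}(f)/\mathcal E(f).$$

The Poincaré constant $C_P$ of a law, or of a random vector, is the best constant in $\operatorname{Var}f\le C_P\,\mathbb E|\nabla f|^2$. It is subadditive under independent sums. The letter $C$ denotes universal constants, $A\asymp B$ means $A/C\le B\le CA$, and $G$ is an independent standard normal vector.

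Marginals of log-concave laws are log-concave, by Prékopa's theorem. We also use three standard facts.

- **(F1)** If $W$ has density $e^{-|w|^2/2s^2}$ times a log-concave function, then $C_P(W)\le s^2$. Consequently $|\operatorname{Cov}(V,W)|^2\le s^2\operatorname{Var}V$ for every real random variable $V$ [Brascamp and Lieb (1976)].
- **(F2)** A log-concave law on $\mathbb R^n$ satisfies $C_P\le C\log(n+1)\|\operatorname{Cov}\|_{\rm op}$ [Klartag (2023)].
- **(F3)** If $C_P=1$ and $\zeta$ is centred and 1-Lipschitz, then $\mathbb Ee^{\theta\zeta}\le(2+\theta)/(2-\theta)$ for $0\le\theta<2$ [Bobkov and Ledoux (1997)].

Let $(X,Y,T)$ be the current value, the proposal and the level (1) in a stationary iteration, conditioned on acceptance. Then $(X,Y)$ has law $\tilde\pi(dx)\tilde Q(x,dy)$. Let $\nu$ be the law of $(X,T)$, and put $Z=R^{1/2}(X+Y)+G$.

**Lemma 1.** *These variables have the following properties.*

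1. *The triple $(X,Y,T)$ is log-concave, and*
$$\nu(dx,dt)=a^{-1}\pi(x)e^{U(x)-t}S(x,t)\,\mathbb I_{U(x)\le t}\,dx\,dt,\qquad S(x,t)=\mathbb P\{U(Rx+G)\le t\}.$$
2. *Given $(Z,T)=(z,t)$, the variables $X$ and $Y$ are independent. Each follows a Gaussian law $\gamma_z$ with covariance $(I+R)^{-1}$, restricted to $\{U\le t\}$. Hence $\mathcal E(f)=\mathbb E\operatorname{Var}(f(X)|Z,T)$, and $\tilde Q$ is positive semidefinite.*
3. *For $s\ge0$, $\mathbb P\{T-U(X)\ge s\}\le e^{-s/2}$. In particular, $\mathbb E(T-U(X))^2\le8$.*

*Proof.* The density of the triple is

$$a^{-1}\pi(x)q(y|x)e^{U(x)-t}\,\mathbb I_{U(x)\vee U(y)\le t}\ \propto\ e^{-t-|x|^2/2-|y|^2/2+\langle x,Ry\rangle}\,\mathbb I_{U(x)\vee U(y)\le t},$$

which gives the first point. Multiplying by $e^{-|z-R^{1/2}(x+y)|^2/2}$ cancels the term $\langle x,Ry\rangle$. Given $Z=z$, the law of the triple is therefore proportional to

$$e^{-t}\,\mathbb I_{U(x)\le t}\,\mathbb I_{U(y)\le t}\,\gamma_z(dx)\gamma_z(dy)\,dt, \tag{4}$$

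which gives the second point. Finally, let $\Lambda(t)=\gamma_z(U\le t)$. By the Cauchy–Schwarz inequality,

$$\mathbb P\{T-U(X)\ge s\mid Z=z\}=\frac{\int e^{-t}\Lambda(t)\Lambda(t-s)\,dt}{\int e^{-t}\Lambda(t)^2\,dt}\le e^{-s/2}.\qquad\square$$

The use of $T$ is the slice-sampling view of the algorithm [Higdon (1998)], and positivity is known [Rudolf and Ullrich (2013); Doucet et al. (2015)]. Kook and Vempala (2026) use a lift to the epigraph of $U$ to analyse a different sampler.

To remove the level again, we need the Poincaré constant to be stable under small perturbations, uniformly in the dimension. Milman (2009) proved stability results up to constant factors. The constant 2 in (2) requires a factor tending to one.

**Lemma 2.** *For every $\varepsilon\in(0,1)$ there is $\eta>0$, depending only on $\varepsilon$, with the following property. Suppose that $W$ has a log-concave density on $\mathbb R^n$ and that $W'$ is any random vector with*

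$$\mathbb P\{|W-W'|>\eta\,C_P(W)^{1/2}\}\le\eta.$$

*Then $C_P(W')\ge(1-\varepsilon)C_P(W)$.*

*Proof.* It suffices to obtain the factor $1-C\varepsilon$ for $\varepsilon\le1/6$. Rescale so that the law $\rho$ of $W$ has $C_P=1$. We first construct a locally Lipschitz $\varphi$ with

$$|\varphi|\le M_\varepsilon,\qquad\operatorname{Var}_\rho\varphi=1,\qquad\rho(|\nabla\varphi|^2)\le1+C\varepsilon, \tag{5}$$

where $M_\varepsilon$ depends only on $\varepsilon$. Let $r=r(\varepsilon)$ be a large number, fixed in Case 2 below, and let $v=\varepsilon e^{-3r}/8$. We distinguish two cases, according to whether or not

$$\rho(|\nabla\psi|^2)\ge(1+\varepsilon)^2\rho(\psi^2)\quad\text{for all }\psi\text{ with }\rho(\psi\ne0)\le v. \tag{6}$$

*Case 1: (6) holds.* Choose $f$ with mean 0, variance 1 and $\rho(|\nabla f|^2)\le1+\varepsilon^6$. Put $\psi_m=\operatorname{sign}(f)(|f|-m)_+$ and $y(m)=\rho(\psi_m^2)$, so that $y'(m)=-2\rho(|\psi_m|)$.

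The bilinear form $\rho(\nabla f_1\cdot\nabla f_2)-\operatorname{Cov}_\rho(f_1,f_2)$ is positive semidefinite. Its Cauchy–Schwarz inequality, applied to $f$ and $\psi_m$, gives

$$\rho(|\nabla\psi_m|^2)\le\rho(f\psi_m)+2\varepsilon^3=y(m)-\tfrac m2y'(m)+2\varepsilon^3.$$

For $m\ge m_0=v^{-1/2}$, (6) applies to $\psi_m$ and yields $my'\le-4\varepsilon(y-\varepsilon^2)$. Hence $y(m)\le\varepsilon^2+(m_0/m)^{4\varepsilon}$. This is at most $2\varepsilon^2$ for some $m$ depending only on $\varepsilon$. The truncation $f-\psi_m$, once normalized, satisfies (5).

*Case 2: (6) fails.* By truncation, it fails for a bounded $\psi$. Then $w=\psi^2/\rho(\psi^2)$ satisfies

$$\rho(w)=1,\qquad\rho(|\nabla w|)\le2(1+\varepsilon),\qquad\rho(w\neq0)\le v.$$

We apply the needle decomposition of Klartag (2017) to Lebesgue measure and to $w-1$ times the density of $\rho$. It provides a 1-Lipschitz function $\zeta$ and writes $\rho$ as a mixture of probability measures $\rho_\omega$ with $\rho_\omega(w)=1$. Each $\rho_\omega$ is either a point mass or a log-concave law on an interval of a line, along which $\zeta$ increases at unit speed. We take $\rho(\zeta)=0$, so that $\rho(\zeta^2)\le1$.

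Put $\beta=2(1+2\varepsilon)$ and $K=4/\sqrt\varepsilon$. Call $\omega$ good if

$$\rho_\omega(|\nabla w|)\le\beta,\qquad\rho_\omega(w\ne0)\le\tfrac12e^{-3r},\qquad|\operatorname{med}_{\rho_\omega}\zeta|\le K.$$

By Markov's inequality, these conditions fail with probabilities at most $1-\varepsilon/2$, $\varepsilon/4$ and $\varepsilon/8$. Good needles thus have total weight at least $\varepsilon/8$. None is a point mass, because of the second condition.

On a good needle, the coarea formula gives a level set of $w$ with mass $s\in(0,e^{-3r}/2]$ and boundary measure at most $\beta s$. For a log-concave law on the line, some half-line minimizes the boundary measure among sets of given mass [Bobkov (1996)]. One of the two tails of mass $s$ therefore has hazard rate at most $\beta$ at its endpoint.

Log-concave laws have monotone hazard rates, so the same bound holds between the median and this endpoint. Since $s\le e^{-\beta r}/2$, the endpoint is at distance at least $r$ from the median, and the tail beyond distance $r$ has mass at least $e^{-\beta r}/2$. Integrating over good needles gives

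$$\rho(|\zeta|\ge r-K)\ge\varepsilon e^{-\beta r}/16.$$

We finish with an exponential test function, as in Brooks (1981). Let $\theta=1+3\varepsilon$ and $\varphi_0=\exp\{\theta\min(|\zeta|,r)\}$. Then $|\nabla\varphi_0|\le\theta\varphi_0$, and $\rho(\varphi_0)\le14$ by (F3), whereas

$$\rho(\varphi_0^2)\ge\varepsilon e^{2\varepsilon r-2\theta K}/16.$$

Fix $r$ so that this bound exceeds $196/\varepsilon$. Then $\operatorname{Var}_\rho\varphi_0\ge(1-\varepsilon)\rho(\varphi_0^2)$, and a multiple of $\varphi_0$ satisfies (5).

It remains to transfer $\varphi$ to $W'$. Let $F(z)=\mathbb E[\varphi(W)\mid W+\sqrt\varepsilon G=z]$. Then $\nabla F(z)=\operatorname{Cov}(\varphi(W),W|z)/\varepsilon$, so (F1) gives

$$|\nabla F(z)|^2\le\operatorname{Var}(\varphi|z)/\varepsilon\le\mathbb E[|\nabla\varphi|^2\mid z].$$

Thus $F$ and $\nabla F$ are bounded in terms of $\varepsilon$ alone. Under the law of $W+\sqrt\varepsilon G$, we also have $\operatorname{Var}F\ge1-C\varepsilon$ and $\mathbb E|\nabla F|^2\le1+C\varepsilon$.

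The law of $W'+\sqrt\varepsilon G$ is within $\eta+\eta/\sqrt\varepsilon$ of this one in total variation. For $\eta$ small in terms of $\varepsilon$, the last two bounds therefore hold under it as well, with a larger $C$. Hence

$$C_P(W')+\varepsilon\ge C_P(W'+\sqrt\varepsilon G)\ge1-C\varepsilon.\qquad\square$$

As a consequence, every vector $(W_1,W_2)$ with a log-concave density on $\mathbb R^d\times\mathbb R$ satisfies

$$C_P(W_1,W_2)\le(1-\varepsilon)^{-1}C_P(W_1)+\eta^{-3}\operatorname{Var}W_2. \tag{7}$$

Indeed, either the last term already exceeds the left-hand side, or Chebyshev's inequality lets us apply the lemma with $W'=(W_1,\mathbb EW_2)$.

For $g\in L^2(\nu)$, locally Lipschitz on the interior of the epigraph of $U$, let

$$\mathcal D(g)=\nu(|\nabla_xg|^2+|\partial_tg|^2).$$

This is the Dirichlet form of the Langevin diffusion for $\nu$, reflected at the boundary of the epigraph. We regard functions of $x$ as functions of $(x,t)$ and write $\|\cdot\|$ for the norm of $L^2(\nu)$. The next result matches the slowly varying functions of the chain with those of the diffusion.

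**Proposition 1.**

(i) *For every $\kappa>1$ there is a linear map $f\mapsto g$, defined on bounded functions $f$, such that $|\nabla_xg|\le s$ and $|\partial_tg|\le\kappa s/2$ for a function $s$ satisfying*

$$\|f-g\|^2+\|s\|^2\le\frac{2\kappa}{\kappa-1}\,\mathcal E(f). \tag{8}$$

*In particular, $\kappa=2$ gives $\|f-g\|^2+\mathcal D(g)\le8\mathcal E(f)$.*

(ii) *For every $g$, the function $f(x)=\mathbb E[g(X,T)|X=x]$ satisfies*

$$\|f-g\|^2+\mathcal E(f)\le C\,\mathcal D(g).$$

*Proof.* For (i), consider the probability measures

$$m_{x,t}(dy)\propto q(y|x)\,e^{-\kappa(U(y)-t)_+}\,dy.$$

Let $g(x,t)$ and $s^2(x,t)$ be the mean and the variance of $f$ under $m_{x,t}$. The function $g$ is Lipschitz and, almost everywhere,

$$\nabla_xg=R\operatorname{Cov}_{m_{x,t}}(f,y),\qquad\partial_tg=\kappa\operatorname{Cov}_{m_{x,t}}(f,\mathbb I_{U>t}).$$

The two gradient bounds follow from (F1) and from the Cauchy–Schwarz inequality.

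The normalizing constant of $m_{x,t}$ is at least $S(x,t)$, so it absorbs the factor $S$ in the density of $\nu$. The $(x,y)$-marginal of $\nu(dx,dt)m_{x,t}(dy)$ therefore has density at most

$$\frac{\pi(x)q(y|x)}{a}\int_{U(x)}^\infty e^{U(x)-t-\kappa(U(y)-t)_+}dt\le\frac\kappa{\kappa-1}\,\frac{\pi(x)q(y|x)}{a}\,e^{-(U(y)-U(x))_+}.$$

The right-hand side is $\kappa/(\kappa-1)$ times the density of $(X,Y)$. Integrating $(f(y)-f(x))^2$ gives (8).

We turn to (ii). The variance of $T$ given $X=x$ is not uniformly bounded, so we cannot argue for each $x$ separately. Condition first on $Z=z$. By (4), the law of $(X,T)$ is then proportional to

$$e^{-t}\Lambda(t)\,\mathbb I_{U(x)\le t}\,\gamma_z(dx)\,dt.$$

The function $\log\Lambda$ is concave, nondecreasing and bounded above. Hence there is $t_0\ge\inf U$ such that, on $\{\Lambda>0\}$, its slope is at least $2/3$ before $t_0$ and at most $2/3$ after $t_0$.

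If $U(x)>t_0$, the density of $T$ given $(x,z)$ is log-concave on $[U(x),\infty)$, with logarithmic slope at most $-1/3$. Its variance is at most 18. By (F2),

$$\operatorname{Var}(g|x,z)\le C\,\mathbb E[|\partial_tg|^2\mid x,z].$$

The remaining values of $x$ are treated together. Suppose that $A=\{U(X)\le t_0\}$ has positive probability given $z$. Conditionally on $A$ and $z$, the pair $(X,T)$ is log-concave, and $C_P(X)\le1$ by (F1). The density of $T$ is proportional to $e^{-t}\Lambda(t)\Lambda(t\wedge t_0)$. Its logarithmic slope is at least $1/3$ before $t_0$ and at most $-1/3$ after $t_0$, so its variance is again at most 18. By (7),

$$\mathbb E[\operatorname{Var}(g|X,z)\mid A,z]\le\operatorname{Var}(g|A,z)\le C\,\mathbb E[|\nabla g|^2\mid A,z].$$

Adding the two contributions and integrating over $z$ gives

$$\mathbb E\operatorname{Var}(g|X,Z)\le C\,\mathcal D(g). \tag{9}$$

To remove $Z$, put $F(x,z)=\mathbb E[g|x,z]$. By (4), $\nabla_zF=R^{1/2}\operatorname{Cov}(g,Y|x,z)$, so $|\nabla_zF|^2\le\operatorname{Var}(g|x,z)$ by (F1). Given $X=x$, (F1) also gives $C_P(Y)\le1$, and hence $C_P(Z)\le2$. Therefore

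$$\operatorname{Var}(g|x)=\mathbb E[\operatorname{Var}(g|x,Z)\mid x]+\operatorname{Var}(F(x,Z)|x)\le3\,\mathbb E[\operatorname{Var}(g|x,Z)\mid x].$$

With (9), this shows that $\|f-g\|^2\le C\mathcal D(g)$. Finally, Lemma 1 and (F1) give

$$\mathcal E(f)\le2\|f-g\|^2+2\,\mathbb E\operatorname{Var}(g|Z,T)\le2\|f-g\|^2+2\mathcal D(g).\qquad\square$$

## 3. Convergence properties

We begin with (2), written in the units of (3). Since $\mathcal E$ is a bounded form, all extrema over $f$ below may be restricted to bounded functions.

**Theorem 1.** *For every $\varepsilon>0$ there is $C_\varepsilon$, depending only on $\varepsilon$, such that every algorithm of the form (3) satisfies*

$$\max\{1,\ 2C_P(\tilde\pi)-1,\ \tfrac18\operatorname{Var}_{\tilde\pi}U\}\le\tau\le(2+\varepsilon)C_P(\tilde\pi)+C_\varepsilon(1+\operatorname{Var}_{\tilde\pi}U).$$

*In particular, $\tau\asymp1+C_P(\tilde\pi)+\operatorname{Var}_{\tilde\pi}U$, and $\tau$ is finite.*

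*Proof.* Take $f$, $g$ and $s$ as in Proposition 1(i). The Poincaré inequality for $(X,\kappa^2T)$ gives

$$\operatorname{Var}_\nu g\le A_\kappa\|s\|^2,\qquad A_\kappa=\Big(1+\frac1{4\kappa^2}\Big)C_P(X,\kappa^2T).$$

By the triangle inequality, the Cauchy–Schwarz inequality and (8),

$$\operatorname{Var}_{\tilde\pi}f\le\big(\|f-g\|+A_\kappa^{1/2}\|s\|\big)^2\le\frac{2\kappa}{\kappa-1}(1+A_\kappa)\,\mathcal E(f). \tag{10}$$

The variable $T$ is log-concave, so Lemma 1 shows that $U\in L^2(\tilde\pi)$ and that $\operatorname{Var}T\le2\operatorname{Var}_{\tilde\pi}U+16$. The upper bound follows by taking $\kappa$ large in terms of $\varepsilon$ and applying (7) to $(X,\kappa^2T)$.

For the lower bounds, positivity of $\tilde Q$ gives $\tau\ge1$. Lemma 1 gives $\mathcal E(U)\le\mathbb E(T-U(X))^2\le8$, whence $\tau\ge\operatorname{Var}_{\tilde\pi}U/8$. On centred functions, the spectrum of $\tilde Q$ lies in $[0,\lambda]$ with $\lambda=1-1/\tau$. Applying (F1) to the law of $Y$ given $X$, we get

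$$(1-\lambda^2)\operatorname{Var}_{\tilde\pi}f\le\langle f,(I-\tilde Q^2)f\rangle_{\tilde\pi}=\mathbb E\operatorname{Var}(f(Y)|X)\le\tilde\pi(|\nabla f|^2).$$

Thus $C_P(\tilde\pi)\le\tau^2/(2\tau-1)\le(\tau+1)/2$. $\square$

The next result expresses Theorem 1 through quantities that are usually monitored, and through the target itself.

**Corollary 1.**

(i) *Let $\varrho$ be the largest stationary lag-one autocorrelation of $(f(\mathfrak z_i))$, as $f$ ranges over the nonzero linear functions and $U$ (if nonconstant). Then*

$$\frac1{1-\varrho}\le\tau\le\frac{C\log(d+1)}{1-\varrho}.$$

(ii) *We have $\tau\le C\log^2(e/a)\,\{1+C_P(\pi)+\operatorname{Var}_\pi U\}$.*

(iii) *Consider a sequence of algorithms (3), of arbitrary dimensions. If $p/a\to1$ in $\pi$-probability and $1+\operatorname{Var}_\pi U=o(C_P(\pi))$, then $\tau\sim2C_P(\pi)$.*

*Proof.* For (i), $1/(1-\varrho)$ is the supremum of $\operatorname{Var}_{\tilde\pi}(f)/\mathcal E(f)$ over these functions. Lemma 1 and (F1) give $\mathcal E(\langle\theta,\cdot\rangle)\le|\theta|^2$ and $\mathcal E(U)\le8$. The supremum is therefore at least each of $1$, $\|\operatorname{Cov}\tilde\pi\|_{\rm op}$ and $\operatorname{Var}_{\tilde\pi}U/8$. Theorem 1 and (F2) conclude.

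For (ii), we use the transference argument of Barthe and Milman (2013). Let $\nu_0$ be the law of the current value and the level without conditioning on acceptance. It is log-concave, $\nu\le\nu_0/a$, and (7) gives

$$C_P(\nu_0)\le C\{1+C_P(\pi)+\operatorname{Var}_\pi U\}.$$

If $\zeta$ is 1-Lipschitz and $\nu_0(\zeta)=0$, then (F3) gives $\nu(|\zeta|>s)\le6a^{-1}\exp\{-s/C_P(\nu_0)^{1/2}\}$. Hence $\operatorname{Var}_\nu\zeta\le C\log^2(e/a)C_P(\nu_0)$. For a log-concave law, $C_P$ is at most $C$ times the largest variance of a 1-Lipschitz function [Milman (2009)]. It remains to note that Proposition 1(i) with $\kappa=2$ gives $\tau\le8\{1+C_P(\nu)\}$, by the argument used for (10).

For (iii), Scheffé's lemma shows that the total variation distance between $\pi$ and $\tilde\pi$ tends to zero. Both laws are log-concave, so Lemma 2 applies in both directions and $C_P(\tilde\pi)\sim C_P(\pi)$. By Chebyshev's inequality and Lemma 1, $T$ eventually lies with probability at least $1/2$ in an interval of length $C(1+\operatorname{Var}_\pi U)^{1/2}$. A log-concave density on the line is bounded by the inverse of its standard deviation. Hence $\operatorname{Var}T$, and therefore $\operatorname{Var}_{\tilde\pi}U$, is at most $C(1+\operatorname{Var}_\pi U)$. Theorem 1 concludes. $\square$

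The comparison extends to the higher eigenvalues and to the original chain. Let $\tilde\lambda_k$ and $\lambda_k$ be the min–max values of $\mathcal E$ and $\mathcal D$, that is, the infima over $(k+1)$-dimensional subspaces of the largest Rayleigh quotient. Let $\tau_{\rm MH}$ be the relaxation time of the Metropolis–Hastings chain, and let $p_*=\operatorname{ess\,inf}_\pi p$. The diffusion slowed down by the factor $p$ has stationary law $\hat\nu=(a/p)\nu$ and relaxation time

$$\hat\tau=\sup_g\frac{\operatorname{Var}_{\hat\nu}g}{a\,\mathcal D(g)}.$$

**Theorem 2.** *For every $k\ge1$, $\tilde\lambda_k\asymp\min(1,\lambda_k)$. Moreover, $\tau_{\rm MH}\asymp1/p_*+\hat\tau$, where both sides may be infinite.*

*Proof.* Suppose that $\mathcal E(f)\le\lambda\|f\|^2$ on a subspace of bounded functions, with $\lambda\le1/32$. The map of Proposition 1(i), with $\kappa=2$, then satisfies $\|g\|\ge\|f\|/2$. It is thus injective on that subspace, and $\mathcal D(g)\le32\lambda\|g\|^2$. This proves $\min(1,\lambda_k)\le32\tilde\lambda_k$. The same argument with Proposition 1(ii), together with $\tilde\lambda_k\le1$, proves the converse.

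The Dirichlet form of the original chain is $a\mathcal E$. Since $a\mathcal E(\mathbb I_A)\le\pi(p\mathbb I_A)$, small sets on which $p$ is close to $p_*$ give $\tau_{\rm MH}\ge1/p_*$. We may thus assume $p_*>0$. The first marginal of $\hat\nu$ is $\pi$, so

$$\big|(\operatorname{Var}_\pi f)^{1/2}-(\operatorname{Var}_{\hat\nu}g)^{1/2}\big|\le(a/p_*)^{1/2}\|f-g\|.$$

The two parts of Proposition 1 now give $\tau_{\rm MH}\le8(1/p_*+\hat\tau)$ and $\hat\tau\le C(1/p_*+\tau_{\rm MH})$. $\square$

We now return to the estimators

$$\delta_N=\frac1N\sum_{n=1}^Nh(x^{(n)}),\qquad\delta_M^\xi=\frac{\sum_{i=1}^M\xi_ih(\mathfrak z_i)}{\sum_{i=1}^M\xi_i},$$

where $(x^{(n)})$ is the original chain. The weights $\xi_i\ge0$ are independent given the accepted sequence. The law of $\xi_i$ depends on $\mathfrak z_i$ only, with mean $1/p(\mathfrak z_i)$ and variance $v(\mathfrak z_i)$, where $v\le(1-p)/p^2$. This covers the counts $\mathfrak n_i$, the ideal weights $1/p(\mathfrak z_i)$, and the Rao–Blackwellized weights of Douc and Robert (2011) computed from independent proposals.

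For $k$ centred under $\tilde\pi$, write $\|k\|_{-1}^2=\sup_g\nu(kg)^2/\mathcal D(g)$. This is half the asymptotic variance of $k$ along the diffusion.

**Theorem 3.** *Let $h\in L^2(\pi)$ and $\bar h=h-\pi(h)$, and start each chain from its stationary law. The asymptotic variance of $\delta_N$ is finite if and only if $\pi(\bar h^2/p)<\infty$. In that case, $\sqrt N\{\delta_N-\pi(h)\}$ and $\sqrt{M/a}\,\{\delta_M^\xi-\pi(h)\}$ are asymptotically normal. Each limiting variance $V$ satisfies*

$$V\asymp\pi(\bar h^2/p)+a\|\bar h/p\|_{-1}^2,\qquad V\le2\tau\,\pi(\bar h^2/p). \tag{11}$$

*Proof.* Put $k=\bar h/p$ and $B=\sup_f\tilde\pi(kf)^2/\mathcal E(f)$. Note that $\tilde\pi(k)=0$ and $a\|k\|^2=\pi(\bar h^2/p)$. Since $\operatorname{Var}_{\tilde\pi}(f)/\tau\le\mathcal E(f)\le\|f\|^2$, we have

$$\|k\|^2\le B\le\tau\|k\|^2.$$

By Kipnis and Varadhan (1986), the asymptotic variance of $\delta_N$ is $2aB-\pi(\bar h^2)$, and the central limit theorem holds when it is finite. As $\tau<\infty$, this proves the criterion. The variance lies in $[aB,2aB]$.

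For $\delta_M^\xi$, the spectral gap provides $F\in L^2(\tilde\pi)$ with $F-\tilde QF=k$, and $B=\tilde\pi(kF)$. Up to the term $F(\mathfrak z_1)-F(\mathfrak z_{M+1})$, the sum $\sum_i\xi_i\bar h(\mathfrak z_i)$ is the sum of the stationary ergodic martingale differences

$$\{\xi_i-1/p(\mathfrak z_i)\}\bar h(\mathfrak z_i)+F(\mathfrak z_{i+1})-\tilde QF(\mathfrak z_i).$$

Their variance is $\tilde\pi(v\bar h^2)+2B-\|k\|^2$, which lies in $[B,2B]$. Since $M^{-1}\sum_i\xi_i\to1/a$, the martingale central limit theorem gives a normal limit, again with $V\in[aB,2aB]$.

It remains to show that $B\asymp\|k\|^2+\|k\|_{-1}^2$. With $g$ from Proposition 1(i) and $\kappa=2$,

$$|\tilde\pi(kf)|\le\|k\|\,\|f-g\|+\|k\|_{-1}\mathcal D(g)^{1/2},$$

so $B\le8(\|k\|^2+\|k\|_{-1}^2)$. With $f$ from Proposition 1(ii), we have $\nu(kg)=\tilde\pi(kf)$, so $\|k\|_{-1}^2\le CB$. $\square$

Deligiannidis and Lee (2018) showed that this finiteness criterion follows from a spectral gap of the accepted chain, and Theorem 1 supplies that gap. Formula (11) also measures the benefit of reweighting. The ideal weights remove exactly $\pi\{(1-p)\bar h^2/p\}$ from the variance. This is never more than one half of it, and it is negligible when the diffusion term in (11) dominates.

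The exact constant in Theorem 1 leads to an optimal scaling result. An accepted value costs $1/a$ iterations on average, so one relaxation time of the accepted chain costs $\tau/a$ iterations. We take this as the criterion. It can differ from $\tau_{\rm MH}$, which is also affected by rare states where $p$ is small. We return to the original units and write $\Phi$ for the standard normal distribution function.

**Theorem 4.** *Let $\pi_d\propto e^{-U_d}$ be probability densities on $\mathbb R^d$, with $U_d$ of class $C^2$ and $0\prec\nabla^2U_d\preceq L_dI$. Put $J_d=\pi_d(|\nabla U_d|^2)=\pi_d(\operatorname{tr}\nabla^2U_d)$, and assume that*

$$L_d=o(J_d),\qquad d=o\big(J_d\,C_P(\pi_d)\big). \tag{12}$$

*For each fixed $\ell>0$, the random walk with scale $\sigma=\ell/\sqrt{J_d}$ satisfies*

$$a\to2\Phi(-\ell/2),\qquad\frac\tau a\sim\frac{J_d\,C_P(\pi_d)}{\ell^2\,\Phi(-\ell/2)}.$$

*The last expression is smallest at $\ell\approx2.38$, where the limiting acceptance rate is about $0.234$.*

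The first condition in (12) says that no direction carries a fixed share of the total curvature. The second says that the average curvature $J_d/d$ is much larger than $1/C_P(\pi_d)$.

*Proof.* We drop the index $d$. We have $\operatorname{Var}_\pi U\le d$ [Fradelizi, Madiman and Wang (2016)]. By Corollary 1(iii), it therefore suffices to show that $p\to2\Phi(-\ell/2)$ in $\pi$-probability.

Let $X_0\sim\pi$ and write

$$\Delta=U(X_0+\sigma G)-U(X_0)=\sigma\langle\nabla U(X_0),G\rangle+D,\qquad b=\mathbb E[D|X_0].$$

Convexity gives $D\ge0$. The Brascamp–Lieb inequality $\operatorname{Var}_\pi f\le\pi\langle(\nabla^2U)^{-1}\nabla f,\nabla f\rangle$ gives $\operatorname{Var}_\pi|\nabla U|\le L$. Since $\sigma^2L\to0$, it follows that $\sigma|\nabla U(X_0)|\to\ell$ in probability.

The Gaussian Poincaré inequality, followed by the cocoercivity inequality for smooth convex functions, gives

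$$\operatorname{Var}(D|X_0)\le\sigma^2\,\mathbb E\big[|\nabla U(X_0+\sigma G)-\nabla U(X_0)|^2\mid X_0\big]\le2\sigma^2Lb.$$

Pass to a subsequence along which $b$ converges in law to some $b_\infty\in[0,\infty]$. Given $X_0$, the variable $\Delta$ is then asymptotically $\mathcal N(b_\infty,\ell^2)$. Since $\mathbb Ee^{-\Delta}=1$, Fatou's lemma yields

$$\mathbb Ee^{\ell^2/2-b_\infty}\le1. \tag{13}$$

Next, let $w_s(x)=\mathbb Ee^{-U(x+\sqrt sG)/2}$. The Hessian of $\log w_s$ lies between $-LI/2$ and $0$, which justifies the integration by parts in

$$\frac d{ds}\pi(\log w_s)=\frac12\pi\big(|\nabla\log w_s|^2+\langle\nabla U,\nabla\log w_s\rangle\big)\ge-\frac J8.$$

Integrating up to $s=\sigma^2$ shows that the variable

$$\sigma^2|\nabla U(X_0)|^2/8-\log\mathbb E[e^{-\Delta/2}|X_0]$$

has mean at most $\ell^2/4$. The bound $e^{-\Delta/2}\le e^{-\sigma\langle\nabla U(X_0),G\rangle/2}$ shows that this variable is nonnegative. The same bound gives uniform integrability in $G$, so the variable converges in law to $b_\infty/2$. Fatou's lemma now gives $\mathbb Eb_\infty\le\ell^2/2$.

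Together with (13) and the strict Jensen inequality, this forces $b_\infty=\ell^2/2$ almost surely, along every such subsequence. Hence $p(X_0)=\mathbb E[1\wedge e^{-\Delta}|X_0]\to2\Phi(-\ell/2)$ in probability. $\square$

## 4. Illustrations

All the examples use a Gaussian random walk with scale $\sigma$.

The first is the uniform law on a convex body. Here the function $g$ of Proposition 1(i) depends on neither $t$ nor $\kappa$. Letting $\kappa\to\infty$ in (8), and arguing as for (10) with the Poincaré inequality of $\tilde\pi$, we get

$$2C_P(\tilde\pi)/\sigma^2-1\le\tau\le2C_P(\tilde\pi)/\sigma^2+2.$$

The relaxation time is thus known to within three accepted moves, for every body and every scale.

The second example is the target $\mathcal N(0,I_d)$, which shows that the term $\operatorname{Var}U$ is needed. The pair $(X,Y)$ has density proportional to $e^{-H}$, where

$$H=U(X)\vee U(Y)+|X-Y|^2/2\sigma^2.$$

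By homogeneity, $H$ is a Gamma$(d,1)$ variable independent of $U(X)/H$. The vector $X-Y$ is symmetric, so (F1) gives $\mathbb E|X-Y|^2\le d\sigma^2$ and $\operatorname{Var}(|X-Y|^2/2\sigma^2)\le d$. It follows that $d/4\le\mathbb EU(X)\le d$ and that

$$\operatorname{Var}U(X)\ge\operatorname{Var}\mathbb E[U(X)|H]\ge d/16.$$

The same estimates and Lemma 1 give $\operatorname{Var}U(X)\le Cd$. Finally, $\tilde\pi$ is log-concave and spherically symmetric, so $C_P(\tilde\pi)\asymp\mathbb E|X|^2/d\asymp1$ [Bobkov (2003)]. Theorem 1 gives

$$\tau\asymp d+\sigma^{-2}\qquad\text{for all }\sigma>0.$$

Scales beyond $d^{-1/2}$ therefore gain at most a constant factor, even if rejections cost nothing.

The same target shows that the second condition in (12) cannot be dropped. Take $\sigma=\ell/\sqrt d$. The proof of Theorem 4 still gives $p/a\to1$, so that $\operatorname{Var}_{\tilde\pi}U\ge(1/2-o(1))d$. It also shows that $U(Y)-U(X)$ has a limiting density proportional to $\exp(-s^2/2\ell^2-|s|/2)$, and second moments converge by Lemma 1. At $\ell=2.38$, the limiting second moment is about $0.418\,\ell^2$. Using $U$ as a test function gives $\tau\ge2.3\,d/\ell^2$ for large $d$, whereas $2C_P(\pi)/\sigma^2=2d/\ell^2$.

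The last example is the flat-prior probit posterior used by Douc and Robert (2011). It is log-concave, and remains so under convex parameter constraints or a Laplace prior. The following argument applies to any proper log-concave target.

The set $\{U\le\inf U+1\}$ contains a ball. On the convex hull of this ball and a point $x$, we have $U\le U(x)+1$. This hull contains a ball of radius of order $(1+|x|)^{-1}$ at bounded distance from $x$. Hence $p(x)\ge c(1+|x|)^{-d}$, with $c>0$ depending on the target and on $\sigma$. Since $\pi$ has all polynomial moments, Hölder's inequality gives $\pi(\bar h^2/p)<\infty$ whenever $h\in L^{2+\varepsilon}(\pi)$ for some $\varepsilon>0$. By Theorem 3, the plain, Rao–Blackwellized and ideal estimators of every such $h$ satisfy a central limit theorem at every scale.
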